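\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newenvironment{pf}{\paragraph{\em Proof:}}{\begin{flushright}$\Box$\end{flushright}}
\newcommand{\TS}{\mathop{\rm TwoSum}\nolimits}
\newcommand{\lsb}{\mathop{\rm lsb}\nolimits}
\newcommand{\NE}{\mathrm{NE}}

\title{\bf Optimal on-line addition of floating point expansions\\
and a linear bound on distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The on-line adder of Boldo, Daumas, Moreau-Finot and Théry turns $n<2^p/12$ floats of precision $p$, sorted by exponent, into an exact sum. Their bound on the ratio of successive components is at least $6nu$, where $u=2^{-p}$. We work in radix 2 with $p\ge3$, rounding to the nearest even and no overflow. We present an on-line adder in which every component is the correctly rounded value of what remains of the sum, so that the ratio is at most $u$. Four registers are enough for sorted lists of up to $2^{p+1}+8$ floats, and for the sum of two expansions of any length. For each $k\ge2$, we find exactly the longest sorted lists that any adder keeping its pending sum in $k$ floats can treat in this way.

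We then remove both the sorting and the tests. For $p\ge8$ and any $n$ floats, $33n$ sweeps of exact sums reach a fixed point, whose ratio is again at most $u$. This gives a network of depth less than $67n$, and depth $n-1$ is necessary. The lower bounds assume an unbounded exponent range.
\end{abstract}

\section*{Introduction}

We begin with a small example that contains the idea of our adder. We then describe two ways to add long lists exactly, recall what is known about each, and state our results.

\subsection*{Motivation}

A surveyor adds signed lengths, coarsest first, and must report the total to the nearest meter. After 412 meters, 50 centimeters and 3 millimeters, the answer seems to be 413. It can be announced at once if the lengths still to come amount to less than 3 millimeters. The first two terms locate the total close to a threshold, and the third one tells how safe the decision is.

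An adaptable arithmetic library is in the same position. It stores a number as an unevaluated sum of floats, and it hands the leading components to the next operator before the trailing ones are known. A component cannot be taken back. If it is released too early, the next one has to correct it and the two overlap.

\subsection*{On-line {\em versus} branch-free addition}

An on-line adder reads a sorted stream once, keeps a few registers and uses tests to decide when to release a component. A branch-free adder holds the whole list and applies a fixed sequence of exact sums to it, which suits vector hardware. In both cases we measure the result $(c_i)$ by a number $\epsilon$ such that $|c_{i+1}|\le\epsilon|c_i|$ for all $i$. We write $p$ for the precision and $u=2^{-p}$.

\subsection*{Prior art}

\paragraph{On-line addition}
Our starting point is Theorem 13 ({\tt FexpAdd}) of Boldo, Daumas, Moreau-Finot and Théry \cite{BDMT}. Their operator $\Sigma_3$ keeps two floats between inputs. On $n$ floats sorted by exponent, it achieves
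\begin{equation}\label{eq/old}
\epsilon\le\frac{6n+6}{2^p-2-6n}
\end{equation}
as long as this quantity lies between 0 and 1, which requires $n<2^p/12$.

\paragraph{Renormalization}
After Priest \cite{Pri} and Shewchuk \cite{She}, smaller overlaps were obtained with passes in both directions. The algorithms of \cite{JMMP,BJMP,FMP} bring each component down to one unit in the last place of the previous one, so that $\epsilon\le2u$. They put conditions on the overlap of the inputs. They also start from the least significant end and are therefore not on-line.

\paragraph{Correct rounding}
Rump, Ogita and Oishi \cite{ROO} compute faithful expansions and correctly rounded sums with repeated passes over the data. Demmel and Hida \cite{DH} showed how sorting by exponent limits the width needed in an accumulator. Goodrich and Eldawy \cite{GE} round a sum correctly by scanning sorted data and then propagating carries backward. Our insertion step uses Shewchuk's {\sc Grow-Expansion}. It also uses the known way to settle a tie from the sign of the next component, found in Python's {\tt fsum} and in \cite[Lemma 2.2]{GMO}.

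\paragraph{Distillation}
Repeating a sweep of exact sums goes back to Pichat \cite{Pic} and Bohlender \cite{Boh}. In the analysis of Ogita, Rump and Oishi \cite{ORO}, a sweep gains a factor of order $nu$, and the number of sweeps depends on the condition number. Zhu \cite{Zhu} reported finite termination for an iteration of this kind. Yang \cite{Yan} obtains $\epsilon\le2u$ by repeated sweeps on suitable nonoverlapping lists of length at most $p$. Zhang and Aiken \cite{ZA} verify individual networks of exact sums by computer, and Kouya \cite{Kou} selects the number of rounds by experiment. We know of no earlier bound, linear in $n$ and independent of the exponents, on the number of sweeps needed to reach a fixed point.

\subsection*{Contributions}

The first contribution is a family of on-line adders $\NE_k$ with $k$ registers, summarized in Table~\ref{tab/res}. Under the hypothesis of \cite{BDMT}, $\NE_4$ replaces (\ref{eq/old}) by $\epsilon\le u$, on lists more than 24 times longer (Theorem~\ref{th/main}). Its output is the {\em nearest expansion}, which depends only on the exact sum and is as short as possible. The price is at most eight exact sums per input instead of three, with some additional tests.

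These results are optimal (Theorem~\ref{th/lower}). No method guarantees $\epsilon<u/(1+3u)$. No on-line adder with $k$ registers returns the nearest expansion for lists even one element longer than ours. With two registers, $\epsilon$ has to grow like $nu/2$.

\begin{table}[ht]
\caption{On-line addition of $n$ floats sorted by exponent}\label{tab/res}
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Adder & Registers & Length & Guarantee\\ \hline
$\Sigma_3$ \cite{BDMT} & 2 & $n<2^p/12$ & bound (\ref{eq/old})\\
$\NE_2$ & 2 & any & $\epsilon\le u(1+u)(1+n/2)$\\
$\NE_3$ & 3 & any & $\epsilon\le u(1+u)(1+nu/4)$\\
$\NE_4$ & 4 & $n\le2^{p+1}+8$ & nearest expansion, $\epsilon\le u$\\
$\NE_k$ & $k$ & $n\le L_k$, see (\ref{eq/L}) & nearest expansion, $\epsilon\le u$\\ \hline
\end{tabular}
\end{center}
\end{table}

The second contribution gives up the on-line property and needs no sorting, no test and no limit on $n$. For $p\ge8$, distillation reaches a fixed point within $33n$ sweeps (Theorem~\ref{th/sweeps}). The depth of the resulting network is optimal up to a constant factor (Theorem~\ref{th/depth}).

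Section 1 gathers the definitions. Section 2 treats the on-line adder and Section 3 the sweeps. All the results are for radix 2 and rounding to the nearest even, barring overflow. Unlike those of \cite{BDMT}, our proofs have not been checked by a proof assistant.

\section{Definitions and basic properties}

\subsection{Floating point numbers}

Let $p\ge3$. A {\bf float} is a number $m2^e$ with integers $m$ and $e$ such that $|m|\le2^p-1$. Following \cite{BDMT}, we call $e$ an {\bf amplitude} of the float. A list $(x_1,\dots,x_n)$ is {\bf sorted} if its elements have amplitudes $e_1\ge\dots\ge e_n$. A list ordered by decreasing magnitude is sorted: take the smallest amplitude of each nonzero element.

We write $\circ(z)$ for $z$ rounded to the nearest float, ties to even, and $a\oplus b=\circ(a+b)$, $a\ominus b=\circ(a-b)$. We use the following standard facts.
\begin{itemize}
\item Rounding is monotone and odd, and $|z-\circ(z)|\le u\min(|z|,|{\circ}(z)|)$.
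\item If $z$ is a multiple of a power of two $q$, so is $\circ(z)$.
\item The distance from a float $x\ne0$ to either neighbor is $2g$, where $g$ is a power of two and $u|x|/2\le g\le u|x|$. Both floats are multiples of $2g$, and exactly one of them is even.
\item A power of two $g$ is even. Its neighbors are $(1-u)g$ and $(1+2u)g$.
\end{itemize}
For $x\ne0$, let $h(x)$ be half the distance from $|x|$ to the next larger float, and let $\lsb(x)$ be the largest power of two that divides $x$.

Our exponents are unbounded. The algorithms only produce multiples of the smallest power of two present in their inputs, so gradual underflow does not alter them. The upper bounds thus hold in the IEEE binary formats when no overflow occurs. The lower bounds need a range wide enough for their examples.

\subsection{Exact operations}

The {\bf exact sum} $\TS(a,b)=(s,e)$ is defined by $s=a\oplus b$ and $e=a+b-s$. The error $e$ is a float, it is computed without tests \cite{Knu}, and $|e|\le\min(|a|,|b|)$.

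We say that $a$ {\bf absorbs} $b$ if $a\oplus b=a$. This implies $|b|\le u|a|$, and it holds whenever $|b|<u|a|/2$. In an exact sum, $s$ absorbs $e$. A list is {\bf stable} if each element absorbs the next one. A stable list has $\epsilon\le u$ and its zeros come last.

A {\bf sweep} ({\sc VecSum} in \cite{ORO}) maps $(x_1,\dots,x_n)$ to $(x'_1,\dots,x'_n)$ by
$$
s_n=x_n,\qquad (s_i,x'_{i+1})=\TS(x_i,s_{i+1})\quad(i=n-1,\dots,1),\qquad x'_1=s_1 .
$$
It preserves the sum and leaves a stable list unchanged.

\subsection{Floating point expansions}

A list is a {\bf pseudo-expansion} of ratio $\epsilon<1$ if its successive nonzero components satisfy $|c_{i+1}|\le\epsilon|c_i|$. The sum of the components after a nonzero $c_i$ is then at most $\epsilon|c_i|/(1-\epsilon)$ in magnitude.

A list is {\bf nonoverlapping} if $|y_j|<\lsb(y_i)$ whenever $i<j$ and $y_i\ne0$. In that case the sum of the components after a nonzero $y_i$ is less than $\lsb(y_i)$ in magnitude, and it has the sign of the first nonzero one. We quote one result.

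\begin{theo}[Shewchuk {\cite[Theorem 10]{She}}]\label{th/grow}
If $(a_1,\dots,a_m)$ is nonoverlapping and $x$ is any float, a sweep on $(a_1,\dots,a_m,x)$ returns a nonoverlapping list, possibly with zeros.
\end{theo}

The {\bf nearest expansion} of a dyadic number $z$ is the classical list
$$
c_0=\circ(z),\quad c_1=\circ(z-c_0),\quad c_2=\circ(z-c_0-c_1),\quad\dots
$$
stopped when the remainder is zero. Its {\bf length} is $\ell(z)$, with $\ell(0)=0$. Since $h(c_i)$ is a float that bounds the remainder after $c_i$, we have
$$
|c_{i+1}|\le h(c_i)\le u|c_i| ,
$$
and the list is nonoverlapping. The next theorem is the surveyor's rule.

\begin{theo}[Margin]\label{th/margin}
Let $\ell(z)\ge3$, let $c_0$ and $c_1$ be the first components of the nearest expansion of $z$, and let $\rho=z-c_0-c_1$. If $|R|<|\rho|$, then $\circ(z+R)=c_0$.
\end{theo}

\begin{pf}
Each end of the interval of reals that round to $c_0$ has the form $c_0+d$, where $|d|$ is a power of two. As $d$ is a float and $c_1$ is a float nearest to $z-c_0$, we have $|z-c_0-d|\ge|\rho|$. So $z$ is at distance at least $|\rho|$ from both ends.
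\end{pf}

To use this rule we need to know how small a long expansion can be. Let
$$
H_l=2^{(l-1)(p+1)},\qquad M_1=1,\qquad M_{l+1}=2^pH_l+M_l .
$$
Thus $M_2=2^p+1$ and $M_3=2^{2p+1}+2^p+1$. By induction, $H_l/2<M_l\le H_l$.

\begin{theo}[Smallest number of a given length]\label{th/small}
For $l\ge1$ we have $\ell(M_l)=l$. Let $z$ be a multiple of a power of two $q$. If $\ell(z)=l$, then $|z|\ge M_lq$. If $\ell(z)=l+1$, then $h(\circ(z))\ge H_lq$.
\end{theo}

\begin{pf}
The float $2^pH_l$ is even and its successor is at distance $2H_l$. Hence $M_{l+1}$ rounds to it with remainder $M_l$, which proves the first claim.

For the others, take $q=1$ and $z>0$. The bound $z\ge M_1$ is clear. Assume the bound on the magnitude for length $l$, and let $\ell(z)=l+1$. Then $z$ lies between two consecutive floats $a$ and $a+2g$. Its remainder $r=z-\circ(z)$ is an integer of length $l$, so $g\ge|r|\ge M_l>H_l/2$. Being a power of two, $g$ is at least $H_l$, and so is $h(\circ(z))$. Finally $z\ge a+|r|\ge g/u+M_l\ge M_{l+1}$.
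\end{pf}

\section{Toolset for the on-line addition}

The adder is made of two tools. One inserts a float into a nearest expansion. The other releases the leading component when the registers are full.

\subsection{Insertion}

To insert $x$ into a nearest expansion, we append $x$, perform one sweep and delete the zeros. By Theorem~\ref{th/grow}, this leaves a nonoverlapping list $(y_1,\dots,y_m)$. If it is empty, we return it. Otherwise we run the following pass.

\begin{quote}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$t\leftarrow y_1$\\
{\bf for} $i=2,\dots,m$ {\bf do}\\
\>$(s,e)\leftarrow\TS(t,y_i)$\\
\>{\bf if} $e=0$ {\bf then} $t\leftarrow s$ {\bf else}\\
\>\>{\bf if} $i<m$, $y_{i+1}$ has the sign of $e$, and $(s\oplus2e)\ominus s=2e$\\
\>\>\>{\bf then} $(s,e)\leftarrow(s\oplus2e,-e)$\\
\>\>append $s$ to the result; $t\leftarrow e$\\
append $t$ to the result
\end{tabbing}
\end{quote}

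\begin{theo}[Insertion]\label{th/insert}
Inserting a float $x$ into the nearest expansion of $z$ returns the nearest expansion of $z+x$, with at most $2\ell(z)$ exact sums. Moreover $\ell(z+x)\le\ell(z)+1$. In particular, a sum of $m$ floats has length at most $m$.
\end{theo}

\begin{pf}
We maintain three facts before step $i$. The result so far is an initial part of the nearest expansion. The remainder is $t+y_i+\dots+y_m$. The float $t$ is a nonzero multiple of $\lsb(y_{i-1})$.

Let $\lambda=\lsb(y_i)$, $v=t+y_i$ and $\tau=y_{i+1}+\dots+y_m$. Then $v$ is a nonzero multiple of $\lambda$ and $|\tau|<\lambda$. If $v$ is a float, the three facts carry over.

Otherwise $v$ lies strictly between two consecutive floats at distance $2g$. It is not a multiple of $2g$, so $\lambda\le g$. The two floats and their midpoint are therefore multiples of $\lambda$. It follows that $v+\tau$ lies strictly between the same floats, and on the same side of the midpoint as $v$ unless $v$ is the midpoint. So $\circ(v+\tau)=s$, except when $v$ is the midpoint and $\tau$ is nonzero with the sign of $e$. In that case $\circ(v+\tau)=s+2e$.

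The test detects exactly this case. Indeed $\tau$ has the sign of $y_{i+1}$. The number $(s\oplus2e)\ominus s$ is $0$ or $\pm2g$, and it equals $2e$ if and only if $|e|=g$. The new $t$ is a nonzero multiple of $\lambda$, as required.

At the end, the remainder is the float $t$. The result has at most $m\le\ell(z)+1$ components, and each of the two passes uses at most $\ell(z)$ exact sums.
\end{pf}

\subsection{Addition}

Let $k\ge2$. The adder $\NE_k$ holds a nearest expansion of at most $k$ components, initially empty. It inserts each input in turn. Whenever the result has $k+1$ components, it emits the first one and holds the others, which again form a nearest expansion. After the last input, it emits what it holds. The outputs always add up to the exact sum. We define
\begin{equation}\label{eq/L}
L_k=k+1+\left\lfloor\frac{M_{k-1}-1}{2^p-1}\right\rfloor .
\end{equation}
This gives $L_2=3$, $L_3=5$ and $L_4=2^{p+1}+8$. For $k\ge3$ we have $L_k>2^{(k-3)(p+1)}$.

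\begin{theo}[On-line addition]\label{th/main}
The adder $\NE_k$ outputs the nearest expansion of $x_1+\dots+x_n$ in each of the following cases.
\begin{enumerate}
\item[(a)] The list is sorted and $n\le L_k$.
\item[(b)] We have $k\ge4$, and the list is the merge, by decreasing magnitude, of the nonzero components of at most $2^p$ pseudo-expansions of ratio at most $1/2$. Their lengths are arbitrary.
\end{enumerate}
In particular, the output has at most $n$ components and $|c_{i+1}|\le h(c_i)\le u|c_i|$.
\end{theo}

\begin{pf}
Suppose that the insertion of $x_j$ causes a component $c$ to be emitted. Let $P$ be the value of the expansion at that time, so that $\ell(P)=k+1$ and $c=\circ(P)$. Theorem~\ref{th/insert} shows that $j\ge k+1$: before the first emission, $P$ is a sum of $j$ floats.

Let $q=2^{e_j}$. All the inputs read so far are multiples of $q$, hence so is every value computed from them. The remainder $\rho$ of $P$ after two components has length $k-1$. By Theorem~\ref{th/small},
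$$
|\rho|\ge M_{k-1}q .
$$
Let $R=x_{j+1}+\dots+x_n$. In case (a),
$$
|R|\le(n-k-1)(2^p-1)q\le(M_{k-1}-1)q .
$$
In case (b), the unread part of each operand is at most $2|x_j|$ in magnitude, so
$$
|R|\le2^{p+1}|x_j|<2^{2p+1}q<M_{k-1}q .
$$
In both cases Theorem~\ref{th/margin} gives $c=\circ(P+R)$. Now $P+R$ is the total sum minus the components emitted earlier, so $c$ is the next component of its nearest expansion. After the last input, the registers hold the nearest expansion of what remains.
\end{pf}

By (b), four registers allow additions to be chained indefinitely with no loss in the ratio. By (a), a sorted list of any length $n\ge2$ is treated with $3+\lceil\log_2n/(p+1)\rceil$ registers. With fewer registers the output still has a bounded overlap.

\begin{theo}[Overlap for any length]\label{th/any}
For $k\ge2$ and any sorted list of $n$ floats, the outputs of $\NE_k$ satisfy
$$
|c_{i+1}|\le u(1+u)\left(1+\frac n2\Bigl(\frac u2\Bigr)^{k-2}\right)|c_i| .
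$$
\end{theo}

\begin{pf}
If $c_i$ is still held after the last input has been treated, the ratio is at most $u$. Otherwise take $P$ and $q$ as in the previous proof, with $c=c_i$. We have $|P-c_i|\le h(c_i)$, and $h(c_i)\ge H_kq$ by Theorem~\ref{th/small}. The next output is $\circ(P-c_i+R')$, where $R'$ is a sum of later inputs. Since
$$
|R'|\le n2^pq\le\frac n2\Bigl(\frac u2\Bigr)^{k-2}h(c_i)
$$
and $h(c_i)\le u|c_i|$, the bound follows.
\end{pf}

\subsection{Limits}

An {\bf on-line adder with $k$ registers} is any deterministic procedure that reads its inputs in order and emits floats irrevocably, under two conditions. Its outputs add up to the exact sum. Whenever it asks for an input, the sum of the inputs read minus the sum of the floats emitted is a sum of at most $k$ floats. It may know $n$, keep any side information and perform any computation. Zero outputs are ignored. This covers $\NE_k$, and $\Sigma_3$ with $k=2$.

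\begin{theo}[Optimality]\label{th/lower}
Assume that the exponent range is unbounded.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $n>L_k$, no on-line adder with $k$ registers outputs the nearest expansion for all sorted lists of $n$ floats.
\item[(b)] If an on-line adder with two registers achieves a ratio $\epsilon<1/2$ on all sorted lists of $n\ge4$ floats, then
$$
\frac{\epsilon}{1-\epsilon}\ge(1-2u)\frac{(n-3)u}{2}.
$$
\item[(c)] Every pseudo-expansion with sum $1+u$ has ratio at least $u/(1+3u)$.
\end{enumerate}
\end{theo}

\begin{pf}
Nonzero integer floats of decreasing magnitude can be given sorted nonnegative amplitudes. They may then be followed by any integers of magnitude at most $2^p-1$, with amplitude $0$.

(a) Let $D=M_{k-1}$, let $g$ be a power of two with $ug/2>D$, and let $a=2^pg$. The nearest expansion of $P=a+g+D$ consists of $a+2g$, then $-g$, then the $k-1$ components of $D$. We feed these $k+1$ floats to the adder. By Theorem~\ref{th/insert}, $P$ is not a sum of $k$ floats. The adder must therefore emit its first component before it reads further.

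There remain $n-k-1\ge\lceil D/(2^p-1)\rceil$ inputs. If they are all zero, the first component must be $a+2g$. They can also add up to $-D$, and it must then be $\circ(a+g)=a$. The adder fails on one of the two lists.

(b) We feed the three components of $M_3$, which forces a first output $c_0\ne0$. The other inputs can add up to $R$ or to $-R$, where $R=(n-3)(2^p-1)$. With $\lambda=\epsilon/(1-\epsilon)<1$, both $M_3+R$ and $M_3-R$ are within $\lambda|c_0|$ of $c_0$. So $c_0>0$ and $(1-\lambda)(M_3+R)\le(1+\lambda)(M_3-R)$. Hence
$$
\lambda\ge\frac R{M_3}=\frac{(n-3)u(1-u)}{2+u+u^2}\ge(1-2u)\frac{(n-3)u}2 .
$$

(c) A float $c_0$ is at most $1$ or at least $1+2u$. In both cases $|1+u-c_0|\ge u|c_0|/(1+2u)$. Hence $\epsilon/(1-\epsilon)\ge u/(1+2u)$.
\end{pf}

Thus the growth with $n$ in (\ref{eq/old}) comes from the use of two registers. When $n$ is large and $nu$ is small, the bound $nu/2$ of $\NE_2$ is asymptotically the best possible for them.

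\section{Addition without sorting or tests}

We now apply sweeps repeatedly to an arbitrary list. Until Theorem~\ref{th/sweeps} is proved, we assume $p\ge8$, that is $u\le1/256$.

We follow a stable prefix of the list and show that a weighted size of the rest decreases geometrically. The difficulty is that a carry may run back through the whole prefix. We show that each such carry fixes one more position for good, and that the damage is repaired after at most one more sweep.

\subsection{One sweep}

We set $x_i=s_i=0$ for $i>n$ and define
$$
T_i=\sum_{j\ge i}x_j,\qquad W_i=\sum_{j\ge i}2^{j-i}|x_j|=|x_i|+2W_{i+1}.
$$
Primes denote values after a sweep. The weights remove the factor $n$ from the usual contraction estimate of \cite{ORO}.

\begin{theo}[Contraction]\label{th/contract}
For all $i\ge1$,
$$
|s_i-T_i|\le W'_{i+1}\le3uW_i .
$$
In particular $|s_i|\le(1+3u)W_i$.
\end{theo}

\begin{pf}
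The sweep gives $T_i=s_i+T'_{i+1}$, hence the first inequality. Let $V=\sum_{j\ge i}2^{j-i}|s_j|$. From $|s_j|\le(1+u)(|x_j|+|s_{j+1}|)$ we get $V\le(1+u)(W_i+V/2)$, so $V\le3W_i$. Finally $|x'_{j+1}|\le u|s_j|$ gives $W'_{i+1}\le uV$.
\end{pf}

A sweep {\bf keeps} $k$ if $s_i=x_i$ for all $i\le k$. In that case $x_1,\dots,x_k$ and $T_{k+1}$ are unchanged, $x'_{k+1}=s_{k+1}$, and $(x'_1,\dots,x'_{k+2})$ is stable. Every sweep keeps $0$.

An index $k\ge1$ is a {\bf front} of the list if
$$
(x_1,\dots,x_{k+1})\text{ is stable},\qquad x_k\ne0,\qquad W_{k+2}\le4u^2|x_k| .
$$
The index $0$ is always a front. For a front $k\ge1$ we have
\begin{equation}\label{eq/front}
W_{k+1}\le(1+8u)u|x_k|,\qquad W'_{k+2}\le3(1+8u)u^2|x_k|\le4(1-2u)u^2|x_k| .
\end{equation}
This has three consequences.
\begin{itemize}
\item Every smaller index is a front.
\item If the sweep keeps $k$, then $k$ remains a front.
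\item The float $s_k$ is $x_k$ or one of its neighbors. Indeed $|s_{k+1}|\le1.05\,u|x_k|$, whereas the midpoints beyond the neighbors are at distance at least $(3/2-u)u|x_k|$.
\end{itemize}

\begin{theo}[Progress]\label{th/progress}
Let $k$ be a front, $W=W_{k+1}>0$ and $T=T_{k+1}$. As long as the sweeps keep $k$, we have $W_{k+1}\le2W$. Moreover:
\begin{enumerate}
\item[(a)] If $|T|\le7uW$, then $W_{k+1}\le16uW$ after one such sweep.
\item[(b)] If $|T|>7uW$, then $k+1$ is a front and $W_{k+2}\le2uW$ after four such sweeps.
\end{enumerate}
\end{theo}

\begin{pf}
A superscript counts the sweeps. Theorem~\ref{th/contract} gives
$$
|x^{(t)}_{k+1}-T|\le W^{(t)}_{k+2}\le3uW^{(t-1)}_{k+1},
\qquad\text{so}\qquad
W^{(t)}_{k+1}\le|T|+9uW^{(t-1)}_{k+1}.
$$
As $|T|\le W$, this proves the first claim and (a).

In case (b), the same recurrence gives $W^{(t)}_{k+1}\le\frac73|T|$ for $t\ge1$. For $t\ge2$, it follows that $W^{(t)}_{k+2}\le7u|T|$ and that $x^{(t)}_{k+1}$ is within $7u|T|$ of $T$. We then obtain in turn
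\begin{align*}
W^{(3)}_{k+3}&\le21u^2|T|,\\
W^{(3)}_{k+2}&\le u|x^{(3)}_{k+1}|+2W^{(3)}_{k+3}\le(1+49u)u|T|,\\
W^{(4)}_{k+3}&\le3(1+49u)u^2|T|\le4(1-7u)u^2|T|\le4u^2|x^{(4)}_{k+1}| ,
\end{align*}
where the last line uses $175u\le1$. So $k+1$ is a front. By (\ref{eq/front}), $W^{(4)}_{k+2}\le(1+8u)(1+7u)u|T|\le2uW$.
\end{pf}

\subsection{Carries}

We turn to the sweeps that do not keep the front. The first result says that the position where a carry stops never changes again.

\begin{theo}[Locking]\label{th/lock}
Let $j\ge1$ be a front, and suppose that a sweep keeps $j-1$ but not $j$. Then $j$ is a front after this sweep, and all later sweeps keep $j$.
\end{theo}

\begin{pf}
Let $a=x_j$ and $b=s_j=x'_j$. They are neighbors, so $|b|\ge(1-2u)|a|$, and $j$ remains a front by (\ref{eq/front}). Negating the list if necessary, we write $b=a+2g$ with $g>0$. Both $|a|$ and $|b|$ are at most $2g/u$.

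Let $D=T_j-a-g$. Since $a$ absorbs $x_{j+1}$, we have $x_{j+1}\le g$, and so $D\le W_{j+2}\le8ug$.

Consider any sweep at whose start $j$ is a front and $x_j$ is $a$ or $b$. By Theorem~\ref{th/contract},
$$
|s_{j+2}-T_{j+2}|\le12u^3|x_j|\le24u^2g .
$$
In the given sweep, this yields $s_{j+1}=\circ(g+D+\eta)$ with $|\eta|\le24u^2g$. Now take a later sweep and assume by induction that all the sweeps in between kept $j$. Then $T_j$ is unchanged, $x_j=b$ and $j$ is a front. Its partial sum of index $j+1$ is therefore
$$
\sigma=\circ(-g+D+\eta'),\qquad|\eta'|\le24u^2g .
$$
We have $\sigma\le0$ and $|\eta-\eta'|<ug/2$. There are two cases.
\begin{itemize}
\item If $a$ is even, $a\oplus s_{j+1}=b$ forces $s_{j+1}>g$, hence $D+\eta\ge ug$. Then $D+\eta'>ug/2$, and $\sigma>-g$.
\item If $a$ is odd, it forces $s_{j+1}\ge g$, hence $D+\eta\ge-ug/2$. Then $D+\eta'>-ug$, and $\sigma\ge-g$. Here $b$ is even.
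\end{itemize}
In both cases $b$ absorbs $\sigma$. As the first $j$ elements are stable, the later sweep keeps $j$.
\end{pf}

The second result says that a carry, however long, sets us back by only three positions.

\begin{theo}[Repair]\label{th/repair}
Let $k$ be a front and $W=W_{k+1}$, and suppose that a sweep does not keep $k$. After this sweep, or after one more, the list has a front $k'$ with $W_{k'+1}\le32u^{-3}W$.
\end{theo}

\begin{pf}
Let $j\le k$ be the least index with $s_j\ne x_j$. For $i\le k$, the equality $s_{i+1}=x_{i+1}$ implies $s_i=x_i$. So for all $j\le i\le k$, the float $s_i$ differs from $x_i$ and is one of its neighbors. This requires
$$
u|x_i|/2\le|s_{i+1}|\le(1+3u)W_{i+1},
$$
whence $W_i\le2(1+4u)u^{-1}W_{i+1}$. We deduce that
$$
|x_i|\le16(1+4u)^4u^{-4}W\qquad\text{for }\max(j,k-3)\le i\le k .
$$
It is enough to find a new front $k'$ in this range whose element has magnitude at most $(1+2u)|x_{k'}|$. Indeed, (\ref{eq/front}) then gives the result, as $16(1+8u)(1+2u)(1+4u)^4<32$.

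If $j\ge k-3$, Theorem~\ref{th/lock} lets us take $k'=j$. Assume now $j\le k-4$. By symmetry let $s_j>x_j$, and put $g_i=(s_i-x_i)/2$ for $j\le i\le k$.

For $j\le i<k$, the float $x_i$ absorbs $x_{i+1}$ but not its neighbor $s_{i+1}$. By monotonicity, all the $g_i$ are positive and $x_{i+1}$ is the largest float that $x_i$ absorbs. This float is $g_i$ if $x_i$ is even and $(1-u)g_i$ if $x_i$ is odd. So $x_j,\dots,x_k$ all have the same parity. With $G=g_{k-1}$ we have $|x_k|\le G$. Then (\ref{eq/front}) gives $W_k\le1.01\,G$, and
$$
W'_{k+1}\le4uG .
$$

{\em Odd case.} For $j\le i<k$ we have $s_{i+1}=g_i$, $g_{i+1}=ug_i/2$ and $x'_{i+1}=-g_i$. The first $k$ elements of the new list are
$$
x_1,\dots,x_{j-1},\ s_j,\ -g_j,\ \dots,\ -g_{k-1},
$$
and they are stable. Since $W'_{k+1}\le2u^2g_{k-2}=2u^2|x'_{k-1}|$, the index $k'=k-1$ is a front. Its element has magnitude $|x_{k-1}|/(1-u)\le(1+2u)|x_{k-1}|$.

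{\em Even case.} For $j\le i<k$ we have $s_{i+1}=(1+2u)g_i$, $g_{i+1}=ug_i$ and $x'_{i+1}=-g_i+2g_{i+1}$. We perform one more sweep, with partial sums $t_i$ and result $x''$. From $W'_k\le(1+8u)G$ we get $|t_k-T'_k|\le W''_{k+1}\le4uG$. Also $|T'_k+G|\le6uG$. Hence
$$
t_k=-G+\delta,\qquad|\delta|\le10uG .
$$
Both neighbors of $(1-u)g_{i-1}$ are at distance $g_i$ from it. As $x'_{k-1}+t_k=-(1-u)g_{k-2}+\delta$, we obtain $t_{k-1}=-(1-u)g_{k-2}$ and $x''_k=\delta$. For $i=k-2,\dots,j+1$ in turn, we find
$$
x'_i+t_{i+1}=-(1-u)g_{i-1}+g_{i+1},
\quad\text{so}\quad
t_i=-(1-u)g_{i-1},\quad x''_{i+1}=g_{i+1}.
$$
This sweep keeps $j$ by Theorem~\ref{th/lock}. The first $k-1$ elements of $x''$ are thus
$$
x_1,\dots,x_{j-1},\ s_j,\ -(1-u)g_j,\ g_{j+2},\ \dots,\ g_{k-1}.
$$
They are stable, because the sweep keeps $j$ and the even float $g_i$ absorbs $ug_i$. Moreover
$$
W''_{k-1}\le G+2|\delta|+4W''_{k+1}\le2G=2u^2g_{k-3}.
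$$
Since $k-3\ge j+1$, we have $g_{k-3}\le|x''_{k-3}|\le g_{k-4}=x_{k-3}$. So $k'=k-3$ is a suitable front.
\end{pf}

\subsection{Convergence}

The estimates above would give a number of sweeps that depends on the spread of the exponents. We remove this dependence by closing the large gaps between the inputs.

\begin{theo}[Scaling]\label{th/scale}
Let $K=2^{2p+2}$. For any list of $n$ floats, there is a list of $n$ integer floats of magnitude at most $K^n$ that becomes stable after exactly the same numbers of sweeps.
\end{theo}

\begin{pf}
A {\em group} with parameters $(q,m)$, where $q$ is a power of two, is a collection of nonzero floats that are multiples of $q$. They carry distinct labels in $\{1,\dots,m\}$, and the float with label $i$ has magnitude at most $B_i=qK^i/2^{p+2}$.

Each nonzero input of amplitude $e$ forms a group $(2^e,1)$. Two groups $(q,m)$ and $(q',m')$ with $q\le q'<qK^m$ can be merged into a group $(q,m+m')$, by adding $m$ to the labels of the second. We merge as long as possible. The final groups satisfy $q_{r+1}\ge q_rK^{m_r}$ and $\sum m_r\le n$.

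This structure survives every exact sum. If one operand is zero, or if the operands belong to different groups, the smaller is at most $u/4$ times the larger in magnitude. They are then returned unchanged, the larger first.

Suppose instead that they belong to one group, with labels $i<j$. The smaller magnitude is at most $B_i$ and the larger is at most $B_j$. Both results are multiples of $q$. We give the label $i$ to the error, which is at most $B_i$, and the label $j$ to the sum. If the larger operand absorbs the smaller, the sum is at most $B_j$. Otherwise the larger is at most $2^{p+1}B_i$, and the sum is at most $KB_i\le B_j$. Zero results leave the group.

Now multiply each group by a power of two, so that $q_1=1$ and $q_{r+1}=q_rK^{m_r}$. The description above applies to the new list too. Inside a group, exact sums commute with the scaling. So the two computations correspond element by element, with the same absorptions. The new inputs are integers of magnitude at most $K^n$.
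\end{pf}

\begin{theo}[Distillation]\label{th/sweeps}
Let $p\ge8$. Any list of $n$ floats, in any order, is stable after $33n$ sweeps. The result has the same exact sum, its zeros come last, and for all $i<n$
$$
x_i\oplus x_{i+1}=x_i,\qquad\text{hence}\qquad|x_{i+1}|\le u|x_i| .
$$
\end{theo}

\begin{pf}
By Theorem~\ref{th/scale}, we may assume that all the values are integers and that initially $W_1\le2^{(2p+3)n}$. We split the computation into stages. Each stage starts from a front $k$, the first one from $k=0$. If $W_{k+1}=0$, the list is stable and we stop. Otherwise $\Phi=\log_2W_{k+1}\ge0$, and we attempt the one or four sweeps of Theorem~\ref{th/progress}.

If they all keep $k$, the stage is {\em ordinary}. It ends with the front $k$ or $k+1$. It lowers $\Phi$ by at least $p-4$ in one sweep, or by at least $p-1$ in four. In both cases it gains at least $(p-1)/4$ per sweep.

Otherwise the stage is {\em interrupted}, and we apply Theorem~\ref{th/repair} at the first sweep that does not keep $k$. Such a stage has at most five sweeps. It multiplies the quantity $2^\Phi$ by at most $2\cdot32u^{-3}$, so it raises $\Phi$ by at most $3p+6$. By Theorem~\ref{th/lock}, it also locks an index $j\le n-1$ that cannot have been locked before. There are thus at most $n-1$ interrupted stages.

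It follows that the process stops. Apart from the last stage, the ordinary stages contain at most
$$
\frac4{p-1}\bigl((2p+3)n+(3p+6)n\bigr)\le28n
$$
sweeps. The total is at most $28n+4+5(n-1)<33n$, and further sweeps change nothing.
\end{pf}

The sweeps can be pipelined. In sweep $t$, we perform the exact sum on positions $i$ and $i+1$ in round $2(t-1)+n-i$. This respects the dependencies, and each round acts on disjoint pairs. We obtain a fixed network of $33n(n-1)$ exact sums and depth less than $67n$. Sorting networks have polylogarithmic depth, but nothing similar is possible here.

\begin{theo}[Depth]\label{th/depth}
Let $p\ge3$ and $n\ge2$, with an unbounded exponent range. Consider procedures that work in rounds, each round replacing disjoint pairs of values by their exact sums. The pairs may depend on the data. There is a sorted list of $n$ floats on which every such procedure needs $n-1$ rounds before its values, in some order, form a pseudo-expansion of ratio at most $1/4$.
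\end{theo}

\begin{pf}
Let $\lambda=u/2$, $m=2^p-3$ and $\sigma=3/2-2u$. For $0\le r\le n-1$, let $S_r$ be the list
$$
\sigma,\ \sigma\lambda,\ \dots,\ \sigma\lambda^{r-1},\quad\lambda^r,\quad m\lambda^{r+1},\ \dots,\ m\lambda^{n-1}.
$$
The input is $S_0$. In $S_r$, the elements after $\sigma\lambda^i$ are less than $u\lambda^i=h(\sigma\lambda^i)$. Those after $m\lambda^i$ are less than $\lambda^i/2=h(m\lambda^i)$. Those after $m\lambda^{r+1}$ are also less than $h(\lambda^r)$.

So, for $r<n-1$, the only pair that an exact sum can alter is $(\lambda^r,m\lambda^{r+1})$. It becomes $(\sigma\lambda^r,\lambda^{r+1})$, which gives $S_{r+1}$. A round therefore increases $r$ by at most one. As long as $r<n-1$, this pair is present and its ratio is $m\lambda>1/4$.
\end{pf}

\section*{Conclusion}

In radix 2 with rounding to the nearest even and no overflow, the overlap of an on-line sum need not grow with the number of terms. Four registers deliver the nearest expansion throughout the range of \cite{BDMT}, and for the sum of two expansions of any length. The number $L_k$ is the exact capacity of $k$ registers on sorted lists. For $p\ge8$, the ratio $u$ is also reached from any list by a linear number of plain sweeps.

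The two tools do not give the same output. A stable list need not be the nearest expansion: $(1,u,u^2)$ is stable, yet its sum rounds to $1+2u$. Kouya \cite{Kou} makes a similar observation. Some questions remain open.
\begin{itemize}
\item We have not tried to optimize the constant 33, and we do not know the smallest size of a network that makes every list stable.
\item We have not treated the division of \cite{BDMT}, in which the output is fed back into the adder.
\item A formal check of Theorems~\ref{th/main} and~\ref{th/sweeps} would bring them to the level of assurance of the result they improve.
\end{itemize}

\end{document}
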